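# Sharp thresholds for the failure of SSOR-preconditioned residual schemes and restarted GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The residual algorithm of La Cruz and Raydan converges when the coefficient matrix has a positive definite symmetric part. We determine how far this guarantee, and the corresponding one for GMRES($m$), survives SSOR preconditioning with $\omega=1$ when the Euclidean inner product is used. Let $N$ be the least order at which preconditioned GMRES($m$) can fail to converge. For symmetric positive definite matrices with condition number at most $\kappa$, preconditioned on the left or on the right, we prove that
$$\log N=\Lambda+O(\log(2+\Lambda)),\qquad \Lambda=\frac{4\pi m}{(\kappa-1)\log\frac{2\kappa}{\kappa+1}},$$
uniformly in $m$ and in bounded $\kappa>1$. For general real matrices with $\|A-I\|\le\delta\le 1/2$, we prove that $N$ lies between $e^{\pi/\delta-9}$ and $O(m^2\delta^{-1}e^{\pi/\delta})$, for split preconditioning as well. The residual algorithm obeys the same thresholds with $m=1$. Below them it converges. Above them there are matrices on which it stalls for an open set of right-hand sides, although it converges without preconditioning.

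**Keywords:** Linear systems, residual methods, restarted GMRES, SSOR preconditioning, stagnation, triangular truncation.

## 1 Introduction

Consider a real linear system of order $n$,
$$Ax=b,\qquad A=D-E-F, \tag{1}$$
where $D$, $-E$ and $-F$ are the diagonal, strictly lower and strictly upper triangular parts of $A$. La Cruz and Raydan [7] proposed two schemes, RA1 and RA2, that move along the residual with a spectral steplength. They proved convergence when the symmetric part of $A$ is positive definite. Their most favorable comparisons with restarted GMRES [13] use preconditioning, and one of their two preconditioners is SSOR with $\omega=1$:
$$M=(D-E)D^{-1}(D-F)=A+ED^{-1}F. \tag{2}$$
Their theorem then needs a hypothesis on the preconditioned matrix. One might hope to deduce it from a strong enough hypothesis on $A$, for instance that $A$ is symmetric and close to the identity. We show that no such deduction is uniform in $n$, and we locate the order at which convergence is lost.

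Several related facts are known. Strang [14] found the condition numbers for which a product of two positive definite matrices must have a positive definite symmetric part. Cai and Zou [1] showed that additive Schwarz preconditioning can destroy this property. Greenbaum, Pták and Strakoš [5] constructed matrices with prescribed GMRES convergence curves, and Matalon and Spillane [8] extended this to weighted and preconditioned GMRES. In [8] the matrix or the preconditioner is freely constructed, whereas in (2) one determines the other.

For relaxation methods, Oswald [10] showed that triangular truncation puts an unavoidable factor $\log n$ into the convergence estimates (see also [11]). That factor slows convergence in the energy norm but does not prevent it. One can combine the sharp truncation bound [9], the Chebyshev estimate, and a change of inner product as in [2, 8]. For symmetric positive definite $A$ with fixed condition number $\kappa$, this shows that the restart length
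$$\Big(\frac{\kappa-1}{4\pi}\log(2\sqrt\kappa)+o(1)\Big)\log n$$
is sufficient. We know of no earlier lower bound that grows with $n$ at fixed $\kappa$.

In Section 2 we prove that, for this class and for left or right preconditioning, the least restart length that always gives convergence is
$$\frac{\kappa-1}{4\pi}\,\log\frac{2\kappa}{\kappa+1}\,\log n+O(\log\log n). \tag{3}$$
The ratio of the two coefficients is unbounded both as $\kappa\to1$ and as $\kappa\to\infty$. For RA1 and RA2 the critical condition number is $1+(1+o(1))\sqrt{8\pi/\log n}$. Nonsymmetric matrices behave differently. Their critical distance from the identity is $(\pi+o(1))/\log n$, and no restart length $n^{o(1)}$ improves it to first order. Section 3 gives examples that can be checked by hand.

## 2 Preconditioned schemes and convergence thresholds

Norms are Euclidean, logarithms are natural, and inequalities between Hermitian matrices refer to the semidefinite order. The *left*, *right* and *split* preconditioned matrices are
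$$B=M^{-1}A,\qquad B=AM^{-1},\qquad B=D^{1/2}(D-E)^{-1}A(D-F)^{-1}D^{1/2}.$$
Each method is applied, in exact arithmetic, to the system with matrix $B$, and $r_k$ is the residual of that system. If $A$ is symmetric positive definite, then $M\ge A$. In that case the left and right forms are transposes of each other and are diagonalizable with eigenvalues in $(0,1]$. The split form is then symmetric positive definite and causes no failure.

We use two facts about RA1 and RA2. They converge if $B$ has a positive definite symmetric part [7, Theorem 2.2 and Remark 2.4]. For any $B$, their residuals satisfy
$$r_{k+1}=r_k-t_kBr_k,\quad t_k\in\mathbb R,\qquad \|r_k\|^2\le\|r_0\|^2+\eta, \tag{4}$$
where $\eta<\infty$ is the sum of the line search tolerances [7, Proposition 2.3].

Call $B$ *$m$-stagnant* if some real $r\ne0$ satisfies
$$r^TB^jr=0,\qquad j=1,\dots,m. \tag{5}$$
Let $N_s(m,\kappa)$ be the least order of a symmetric positive definite $A$ with condition number at most $\kappa$ for which the left (equivalently, right) form is $m$-stagnant. For any one of the three forms, let $N_g(m,\delta)$ be the corresponding least order among real matrices with $\|A-I\|\le\delta$.

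**Remark 2.1.** GMRES($m$) converges from every initial residual if and only if $B$ is not $m$-stagnant. Indeed, (5) says that a cycle started at $r$ returns $r$. If there is no such $r$, the reduction factor of a cycle is less than one and upper semicontinuous on the unit sphere, so its maximum is less than one.

**Remark 2.2.** Formula (2) respects direct sums. An example of one order therefore gives examples of all larger orders, by appending $1\times1$ blocks equal to a diagonal entry.

We begin with the technical results. The first is a form of the classical triangular truncation bound [6, 9], proved here to make the constants explicit.

**Proposition 2.1.** *The strictly lower and strictly upper triangular parts of an $n\times n$ matrix $X$ have norm at most $\pi^{-1}(\log n+\pi+2)\|X\|$.*

*Proof.* Let $\phi_j=(2j-1)\pi/n$. Discrete Fourier inversion gives
$$\operatorname{sgn}(k)=\frac1{in}\sum_{j=1}^n\cot(\phi_j/2)\,e^{ik\phi_j},\qquad |k|<n.$$
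Thus $X'=[\operatorname{sgn}(k-l)X_{kl}]$ is a linear combination of unitary conjugates of $X$. The moduli of the coefficients add up to at most $\frac4\pi\sum_{j\le n/2}\frac1{2j-1}\le\frac2\pi(2+\log n)$. The two triangular parts are $\frac12(X-\operatorname{diag}X\pm X')$. $\square$

For $m\ge1$ and $\kappa>1$, set
$$s=\frac{\kappa-1}2,\quad \mu=\frac{\kappa+1}2,\quad \ell=\log\frac\kappa\mu,\quad K=\coth^2\frac{\ell}{2m},\quad \Lambda=\Lambda(m,\kappa)=\frac{2\pi m}{s\ell}.$$
Then $\mu-s=1$, $\mu+s=\kappa$, $\mu^2=\kappa+s^2$, and
$$\ell<\min\{\log2,\,s/\mu\},\qquad K>9,\qquad \frac{2m}\ell<\sqrt K<\frac{2m}\ell+\frac{\ell}{6m}. \tag{6}$$

The next construction is in the style of the Bernstein–Szegő polynomials [15]. Put
$$\lambda=K\frac{1-\theta^2}{K-\theta^2},\qquad Z=\Big(\frac{\sqrt K+\theta}{\sqrt K-\theta}\Big)^m,\qquad f(\theta)=Z\,\frac{\theta+s}{\mu\theta+s}.$$
Suppose that an even rational function of $\theta$ has poles on the Riemann sphere only at $\pm\sqrt K$, of order at most $k$. Then it is a polynomial of degree at most $k$ in $\lambda$, and we regard it as a function of $\lambda$. Its value at $\lambda=0$ is obtained by setting $\theta=1$ and $Z=\kappa/\mu$. For example,
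$$H=\Big(1+\frac s\theta\Big)\Big(\mu-\frac s\theta\Big)Z+\Big(1-\frac s\theta\Big)\Big(\mu+\frac s\theta\Big)Z^{-1}+\frac{2s^2}{\theta^2}$$
is even and its pole at $\theta=0$ cancels. So $\deg H\le m$ and $H(0)=\kappa+1+s^2$.

For $\theta=it$ with $0<t\le\infty$, the variable $\lambda$ increases through $(1,K]$. Also $|Z|=1$ and $t^{-2}=(K-\lambda)/(K(\lambda-1))$. Expanding $|(1+s/\theta)Z\xi-(\mu+s/\theta)\zeta|^2\ge0$ for real $\xi,\zeta$ gives
$$H(\lambda)\,\xi\zeta\le\xi^2+\mu^2\zeta^2+s^2\frac{K-\lambda}{K(\lambda-1)}(\xi-\zeta)^2, \tag{7}$$
with equality when $\zeta=f(\theta)\xi$.

**Proposition 2.2.** *Let $A$ and $M$ be any real symmetric matrices with $I\le A\le\kappa I$ and $M\ge A$. If $M^{-1}A$ is $m$-stagnant, then $\|M\|\ge K$.*

*Proof.* Suppose that $\|M\|<K$, and let $C=KA^{1/2}M^{-1}A^{1/2}$. Then $A<C\le KI$. Take a unit vector $r$ satisfying (5), and put $x=A^{1/2}r$, $y=A^{-1/2}r$ and $w=x-y=(A-I)y$. Then
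$$y^Tp(C)x=p(0)\quad\text{for every polynomial } p \text{ with }\deg p\le m. \tag{8}$$
In particular $y^TCx=0$, so $w\ne0$.

From $A+\kappa A^{-1}\le(\kappa+1)I$ and $0\le A-I<C-I$ we obtain
$$\|x\|^2+\kappa\|y\|^2\le\kappa+1,\qquad w^T(C-I)^{-1}w\le y^T(A-I)y=1-\|y\|^2.$$
Apply (7) to the coordinates of $x$ and $y$ in an orthonormal eigenbasis of $C$, and add. Since $(K-\lambda)/K<1$ and $w\neq0$,
$$H(0)<\|x\|^2+\mu^2\|y\|^2+s^2(1-\|y\|^2)\le\kappa+1+s^2.$$
This contradicts the value of $H(0)$. $\square$

The equality case of (7) supplies the data for our examples.

**Proposition 2.3.** *Let $\gamma=s(2+s)/(2\mu\kappa)$. There are a diagonal matrix $C$ of order $m+1$, with $I<C\le KI$, and real vectors $x,y$ satisfying (8), such that $w=x-y$ satisfies*
$$w^Ty=\gamma,\qquad w^Tw=2s\gamma,\qquad w^T(C-I)^{-1}w=\Big(1+\frac\kappa{K-1}\Big)\gamma,\qquad w^TCw\le2\mu\kappa\gamma\sqrt K.$$

*Proof.* A continuous argument of $f(it)$ is
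$$\Psi(t)=2m\arctan(t/\sqrt K)+\arctan(t/s)-\arctan(\mu t/s).$$
We have $\Psi(0)=0$ and $\Psi(\infty)=m\pi$, while $\Psi'(0)=2m/\sqrt K-1<0$ by (6). Hence there are $0<t_0<\dots<t_m=\infty$ with $\Psi(t_j)=j\pi$. Let $\lambda_j$ and $f_j$ be the values of $\lambda$ and $f$ at $it_j$. Then $f_j$ is real, has sign $(-1)^j$, equals $f(-it_j)$, and satisfies $0<|f_j|\le1$.

The Lagrange weights $\nu_j=\prod_{k\ne j}\lambda_k/(\lambda_k-\lambda_j)$ also have sign $(-1)^j$. Define
$$C=\operatorname{diag}(\lambda_j),\qquad x_j=\sqrt{\nu_j/f_j},\qquad y_j=f_jx_j.$$
Since $x_jy_j=\nu_j$, (8) holds.

The functions
$$p_1=\frac{(\theta+s)Z+(\theta-s)Z^{-1}}{2\mu\theta},\qquad p_2=\frac{(\mu\theta-s)Z+(\mu\theta+s)Z^{-1}}{2\theta}$$
are polynomials of degree at most $m$ in $\lambda$. From $f(\pm it_j)=f_j$ we get $p_1(\lambda_j)=f_j$ and $p_2(\lambda_j)=1/f_j$. Thus (8) gives
$$\|y\|^2=p_1(0)=1-\gamma,\qquad \|x\|^2=p_2(0)=1+\kappa\gamma.$$
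Together with $x^Ty=1$, this proves the first two identities. Equality holds in (7) for every coordinate, and adding these equalities gives
$$\sum_j\frac{K-\lambda_j}{K(\lambda_j-1)}w_j^2=\gamma.$$
Equivalently, $(K-1)\,w^T(C-I)^{-1}w=K\gamma+w^Tw$, which is the third identity.

Finally,
$$\Pi=(K-\lambda)\,\frac{(\theta+s)(\mu\theta-s)Z-(\theta-s)(\mu\theta+s)Z^{-1}}{\theta}$$
is a polynomial of degree at most $m+1$ in $\lambda$ that vanishes at every $\lambda_j$. (At $\theta=\infty$, use $K-\lambda=O(\theta^{-2})$.) Comparing the poles at $\theta=\sqrt K$ shows that $\lambda p_2+\Pi/(2(\sqrt K+s))$ has degree at most $m$. By (8),
$$x^TCx=\frac{\Pi(0)}{2(\sqrt K+s)}=\frac{\mu\kappa\gamma K}{\sqrt K+s}.$$
Since $y^TCx=0$ and $|y_j|\le|x_j|$, we have $w^TCw\le2x^TCx$. $\square$

The next result removes the constraint that the factors in (2) be triangular. A prescribed factor is reproduced, up to a small error, on a subspace of a larger problem. The logarithmic growth of triangular parts of Toeplitz matrices is classical [6, 10]. Here we use it with a matrix-valued symbol.

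**Proposition 2.4.** *Let $L_0$ be a real matrix of order $d$, and suppose that $A_0=L_0+L_0^T-I$ satisfies $I\le A_0\le(1+2\sigma)I$ with $\sigma>0$. Let $0<\beta\le1$ and $\tau=\|L_0\|/\sigma$. There is a real symmetric matrix $A$ of order $d\lceil\beta^{-5}e^{\pi\tau}\rceil$, with unit diagonal and spectrum in $[1-\sigma\beta,\,1+2\sigma]$, whose lower triangular part $L=I-E$ satisfies*
$$\|LV-VL_0\|+\|L^TV-VL_0^T\|=O(\sigma\beta)$$
*for some real $V$ with $V^TV=I_d$. The implied constant is absolute.*

*Proof.* Define $\alpha\in(0,\beta)$ by $\sin(\alpha/2)=e^{-\pi\tau}\sin(\beta/2)$, and let $N=\lceil\beta^{-5}e^{\pi\tau}\rceil$. Then $N\alpha\ge\beta^{-4}/2$. Let $P,Q,G$ be the Toeplitz matrices of order $N$ whose symbols on $(-\pi,\pi)$ are
$$\mathbf 1_{|t|<\alpha},\qquad \mathbf 1_{\alpha<|t|<\beta},\qquad i\operatorname{sgn}(t)\,\mathbf 1_{\alpha<|t|<\beta}.$$
The matrices $P,Q$ are real symmetric and $G$ is real skew-symmetric. Moreover $P\ge0$, $Q\pm iG\ge0$ and $P+Q\le I$. Their entries on the $k$th subdiagonal are
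$$\frac{\sin k\alpha}{\pi k},\qquad\frac{\sin k\beta-\sin k\alpha}{\pi k},\qquad\frac{\cos k\alpha-\cos k\beta}{\pi k}.$$
Summed over $k\ge1$, these give $\frac12-\frac{\alpha}{2\pi}$, $-\frac{\beta-\alpha}{2\pi}$ and $\tau$.

For $0<a\le1$, summation by parts gives $|\sum_{k\ge j}e^{ika}/k|\le\pi/(ja)$. If $ja<1$, splitting the sum at $1/a$ gives the bound $1+\pi+\log(1/(ja))$. So the tails of the three series are $O((j\alpha)^{-1/4})$.

Let $\mathbf e=N^{-1/2}(1,\dots,1)^T$, and let a subscript $-$ denote the strictly lower triangular part. The row sums of $P_-$, $Q_-$ and $G_-$ are the partial sums of the three series. Since $N^{-1}\sum_{j\le N}(j\alpha)^{-1/2}=O(\beta^2)$, we have in norm
$$P_-\mathbf e=\tfrac12\mathbf e+O(\beta),\qquad Q_-\mathbf e=O(\beta),\qquad G_-\mathbf e=\tau\mathbf e+O(\beta). \tag{9}$$
The same estimates hold for $P_-^T$, $Q_-^T$ and $G_-^T$, whose row sums occur in the reverse order.

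Put $S_0=(L_0-L_0^T)/2$ and consider the real symmetric matrix
$$X=P\otimes(A_0-I)+\sigma Q\otimes I+\tau^{-1}G\otimes S_0.$$
The matrix $Y=-iS_0/\|L_0\|$ is a Hermitian contraction, and the last two terms of $X$ add up to
$$\tfrac\sigma2\big[(Q+iG)\otimes(I+Y)+(Q-iG)\otimes(I-Y)\big].$$
Hence $0\le X\le2\sigma(P+Q)\otimes I\le2\sigma I$. Every diagonal block of $X$ equals $\Delta=\frac\alpha\pi(A_0-I)+\sigma\frac{\beta-\alpha}\pi I$, and $0\le\Delta\le\sigma\beta I$.

Thus $A=I+X-I\otimes\Delta$ has the required diagonal and spectrum, and
$$L=I+P_-\otimes(A_0-I)+\sigma Q_-\otimes I+\tau^{-1}G_-\otimes S_0.$$
Take $V=\mathbf e\otimes I$. The conclusion follows from (9), because $L_0=I+\frac12(A_0-I)+S_0$ and $\|\tau^{-1}S_0\|\le\sigma$. $\square$

An approximate embedding does not preserve the equations (5). We therefore work with the following open condition:

$(\mathrm P_m)$ For every real polynomial $h\ne0$ with $\deg h\le m$ and $h(0)=0$, there is a real vector $r$ with $r^Th(B)r<0$.

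Its relation to stagnation is a standard separation argument for the generalized field of values (cf. [3]).

**Proposition 2.5.** *If $B$ satisfies $(\mathrm P_m)$, then the direct sum of $m+1$ copies of $B$ is $m$-stagnant.*

*Proof.* By $(\mathrm P_m)$, no hyperplane strictly separates the origin from the compact set $\{(r^TB^jr)_{j=1}^m:\|r\|=1\}$. By Carathéodory's theorem, the origin is a convex combination of $m+1$ points of this set. Let $a_i$ be the weights and $r^{(i)}$ the corresponding vectors. Then $\bigoplus_i\sqrt{a_i}\,r^{(i)}$ satisfies (5). $\square$

We also need the spectral factorization theorem [4, Chapter 12] in the following form. If $X,Y$ are Hermitian and $t^2I-tX+Y\ge0$ for all real $t$, then this polynomial equals $(tI-L_0)(tI-L_0^*)$ for some complex square matrix $L_0$.

**Proposition 2.6.** *Let $1<\kappa\le\kappa_0$ and $m\ge1$. There is a symmetric positive definite $A$, with unit diagonal and condition number at most $\kappa$, such that $M^{-1}A$ satisfies $(\mathrm P_m)$ and the order $n$ satisfies*
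$$\log n\le\Lambda+O(\log(2+\Lambda)).$$
*The implied constant depends only on $\kappa_0$.*

*Proof.* All constants in this proof may depend on $\kappa_0$. We have $\ell\asymp\gamma\asymp s$, $\sqrt K\asymp m/s$ and $\Lambda\asymp m/s^2$. In particular $\Lambda=O(K)$ and $K=O(\Lambda^2)$. Write $\tilde O(a)$ for a quantity bounded in modulus by $K^{O(1)}a$. We take $\varepsilon=K^{-c}$ with $c$ a sufficiently large constant. The exponents hidden in $\tilde O$ do not depend on $c$.

*Step 1: a small pair $(A_0,M_0)$.* Let $K'=K+2s\mu\sqrt K$, and let $J$ be the set of integers in $[2,K'-1]$. Extend the data of Proposition 2.3 to
$$\hat C=C\oplus\operatorname{diag}(j)_{j\in J},\qquad\hat x=(x,\varepsilon,\dots,\varepsilon),\qquad\hat y=(y,-\varepsilon,\dots,-\varepsilon).$$
The dimension is $O(K)$. With $\hat w=\hat x-\hat y$ and $v=\hat w/\|\hat w\|$, define
$$A_0=I+\frac{\hat w\hat w^T}{\hat w^T\hat y}=I+2\sigma vv^T,\qquad M_0=K'A_0^{1/2}\hat C^{-1}A_0^{1/2},\qquad B_0=M_0^{-1}A_0.$$
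Then $s\le\sigma=s+\tilde O(\varepsilon^2)$, $A_0\hat y=\hat x$ and $K'B_0=A_0^{-1/2}\hat CA_0^{1/2}$.

By the Cauchy–Schwarz inequality, $A_0-I\le\vartheta(\hat C-I)$, where
$$1\le\vartheta=\frac{\hat w^T(\hat C-I)^{-1}\hat w}{\hat w^T\hat y}=1+\frac\kappa{K-1}+\tilde O(\varepsilon^2).$$
Hence $A_0\le\vartheta\hat C$ and $\|M_0\|\le\vartheta K'$. Since $K^{-1/2}=O(s)$, this gives
$$\|M_0\|^{1/2}\le\sqrt K+O(s). \tag{10}$$

Next, $\frac14(I+A_0)^2=A_0+\sigma^2vv^T$. So $M_0\ge\frac14(I+A_0)^2$ is equivalent to $K'\hat C^{-1}-I\ge\frac{\sigma^2}{1+2\sigma}vv^T$. This inequality holds because, by Proposition 2.3,
$$\frac{\sigma^2}{1+2\sigma}\,v^T\hat C(K'I-\hat C)^{-1}v\le\frac{s^2}\kappa\cdot\frac{2\mu\kappa\gamma\sqrt K}{2s\gamma\,(K'-K)}+\tilde O(\varepsilon^2)=\frac12+\tilde O(\varepsilon^2)<1.$$

*Step 2: a quantitative form of $(\mathrm P_m)$.* Let $h$ be real, with $\deg h\le m$, $h(0)=0$ and $\max_{[0,K']}|h|=1$. We claim that
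$$u^Th(K'B_0)u\le-\varepsilon^2/4\quad\text{for some real } u \text{ with }\|u\|\le1. \tag{11}$$
Markov's inequality and (6) give $|h'|\le2m^2/K'<1/4$ on $[0,K']$. Every point of this interval is within distance $2$ of $J$, so $|h(j)|\ge1/2$ for some $j\in J$.

If $h(j)\le-1/(4K')$ for some $j\in J$, take for $u$ a corresponding unit eigenvector of $K'B_0$. Otherwise $\sum_{j\in J}h(j)\ge1/4$, and we take $u=A_0^{1/2}\hat y$. Then $\|u\|^2=\hat y^T\hat x\le1$, and by (8)
$$u^Th(K'B_0)u=\hat y^Th(\hat C)\hat x=-\varepsilon^2\sum_{j\in J}h(j).$$
This proves (11).

*Step 3: realization by SSOR.* By Step 1, $t^2I-t(I+A_0)+M_0\ge0$ for real $t$. Spectral factorization gives $L_0$ with
$$L_0+L_0^*=I+A_0,\qquad L_0L_0^*=M_0.$$
Regard $L_0$ as a real matrix of twice the order. This replaces $A_0$, $M_0$ and $B_0$ by direct sums of two copies, and it preserves (10) and (11).

Apply Proposition 2.4 with $\beta=\varepsilon^3$. The resulting $A$ is positive definite, with condition number at most $\kappa+\tilde O(\varepsilon^2)\le\kappa+s/K$. Since $\|L_0\|=\|M_0\|^{1/2}$, (6) and (10) show that its order satisfies
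$$\log n\le\pi\sqrt K/s+O(\log K)=\Lambda+O(\log(2+\Lambda)).$$

Both $L+L^T$ and $L_0+L_0^T$ are at least $I$, so $L^{-1}$ and $L_0^{-1}$ have norm at most $2$. Therefore
$$L^{-1}V-VL_0^{-1}=L^{-1}(VL_0-LV)L_0^{-1}=O(\beta).$$
Likewise $L^{-T}V-VL_0^{-T}$ and $AV-VA_0$ are $O(\beta)$. For $B=L^{-T}L^{-1}A$ it follows that $\|BV-VB_0\|=O(\beta)$.

The matrices $K'B$ and $K'B_0$ have spectra in $[0,K']$. They have eigenvector matrices with condition number $O(1)$, because they are self-adjoint in the inner products given by $A$ and $A_0$. In these eigenvector bases, the entries of $h(K'B)V-Vh(K'B_0)$ are those of $K'(BV-VB_0)$ multiplied by divided differences of $h$. The divided differences are at most $1/4$ in modulus, and $V$ has $O(K)$ columns. Estimating in the Frobenius norm gives
$$\|h(K'B)V-Vh(K'B_0)\|=\tilde O(\varepsilon^3).$$
By (11), $(Vu)^Th(K'B)Vu<0$ once $c$ is large, uniformly in $h$. This proves $(\mathrm P_m)$.

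*Step 4: the exact bound on the condition number.* Carry out Steps 1–3 with $s_1=s(1-1/K)$ in place of $s$. This increases the value of $K$, so the condition number obtained is at most $1+2s_1+s/K\le\kappa$. As a function of $s$, $\ell$ is concave and vanishes at $0$. Hence $\Lambda$ is replaced by at most $\Lambda(1-1/K)^{-2}=\Lambda+O(1)$. $\square$

These results combine to give our main theorem.

**Theorem 2.1.** *For all $m\ge1$ and $\kappa>1$,*
$$\log N_s(m,\kappa)>\Lambda-9,\qquad\text{where }\ \Lambda=\frac{4\pi m}{(\kappa-1)\log\frac{2\kappa}{\kappa+1}}.$$
*For every $\kappa_0>1$ there is a constant $c$ such that, for all $m\ge1$ and $1<\kappa\le\kappa_0$,*
$$\log N_s(m,\kappa)\le\Lambda+c\log(2+\Lambda).$$
*The upper bound holds even if $A$ is required to have unit diagonal.*

*Proof.* The upper bound follows from Propositions 2.5 and 2.6, since $m=O(\Lambda)$.

For the lower bound, let $M^{-1}A$ be $m$-stagnant and scale $A$ so that $I\le A\le\kappa I$. Then $D\ge I$, and Proposition 2.2 gives $K\le\|M\|\le\kappa+\|E\|^2$. By (6), $s\sqrt K>2\mu>\kappa$. Hence
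$$\|E\|\ge\sqrt K-\kappa/\sqrt K>2m/\ell-s.$$
Proposition 2.1, applied to $A-\mu I$, gives $\|E\|\le\frac s\pi(\log n+\pi+2)$. Therefore $\log n>\Lambda-2\pi-2>\Lambda-9$. $\square$

For fixed $\kappa$, solving these inequalities for $m$ gives (3). For fixed $m$ we have $\Lambda\sim8\pi m/(\kappa-1)^2$ as $\kappa\to1$. So the critical condition number at order $n$ is
$$1+(1+o(1))\sqrt{8\pi m/\log n}.$$

We turn to nonsymmetric matrices. For $0<\delta\le1/2$, let $a=(1-e^{-\pi/\delta})^{1/2}$ and define
$$A_{jj}=1,\qquad A_{jk}=\frac\delta\pi\,\frac{a^{|j-k|}}{j-k}\quad(j\ne k). \tag{12}$$
The symmetric part of this matrix is the identity. The next proof uses exponentially accurate pseudo-eigenvectors, a phenomenon described for Toeplitz matrices by Reichel and Trefethen [12].

**Proposition 2.7.** *The matrix (12) satisfies $\|A-I\|\le\delta$. There are an absolute constant $c$ and a number $\rho=\rho(\delta)>0$ with the following property. Let $n\ge cm\delta^{-1}e^{\pi/\delta}$, and let $B$ be any of the three preconditioned forms. For every complex $z$ with $|z|=\rho$, there are $r,v\in\mathbb C^n$ with $\|v\|=1$ and*
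$$\|(zB)^jr-v\|\le\frac1{100m},\qquad j=0,\dots,m. \tag{13}$$

*Proof.* Let $\varphi(\zeta)=-\frac\delta\pi\log(1-a\zeta)$, so that $\varphi(a)=1$. The symbol of $A-I$ is $2i\operatorname{Im}\varphi(e^{it})$, which has modulus less than $\delta$. This proves the first claim.

Let $S_+$ and $S_-$ be the forward and backward shifts on sequences $(u_j)_{j\ge0}$, and put
$$\mathcal L=I+\varphi(S_+),\qquad\mathcal U=I-\varphi(S_-),\qquad\mathcal A=\mathcal L+\mathcal U-I.$$
The leading $n\times n$ sections of $\mathcal A$, $\mathcal L$ and $\mathcal L\mathcal U$ are $A$, $L=I-E$ and $M$.

In the Hilbert norm $\|u\|_*^2=\sum_j a^{-j}|u_j|^2$ we have $\|S_\pm\|_*=a^{\mp1/2}$. Since $1-\sqrt a\ge e^{-\pi/\delta}/4$, the bounds $|\varphi|\le2$ and $\operatorname{Re}(1+\varphi)\ge1/2$ hold for $|\zeta|\le a^{-1/2}$. By von Neumann's inequality, $\mathcal L$, $\mathcal L^{-1}$, $\mathcal U$ and $\mathcal A$ have norm $O(1)$, both for $\|\cdot\|_*$ and for the Euclidean norm.

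Write $1-\varphi(\zeta)=(a-\zeta)g(\zeta)$. On the unit disk $g$ is an average of values of $\varphi'$, so $\operatorname{Re}g\ge\delta a/(2\pi)$. The operator $\mathcal U=g(S_-)(aI-S_-)$ annihilates $u^0=(a^j)_{j\ge0}$, and it has the right inverse
$$\mathcal R=-S_+(I-aS_+)^{-1}g(S_-)^{-1}.$$
Both $\|\mathcal R\|_*$ and $\|u^0\|_*$ are $O(\delta^{-1}e^{\pi/\delta})$. Take $\rho=e^{-c_1/\delta}$ with $c_1$ a large absolute constant. For $|z|=\rho$, the Neumann series then defines
$$u=(I-z\mathcal R\mathcal L^{-1}\mathcal A)^{-1}u^0,\qquad\text{with}\quad\|u-u^0\|_*\le\tfrac12\quad\text{and}\quad\mathcal L\mathcal Uu=z\mathcal Au.$$

The first entry of $u$ has modulus at least $1/2$. The entries with index $j\ge n$ have Euclidean norm at most $a^{n/2}\|u\|_*$. Truncating and normalizing $u$, we obtain for $X=A^{-1}M$ a unit vector $v$ with
$$\|Xv-zv\|\le\exp\big(O(1/\delta)-\tfrac14ne^{-\pi/\delta}\big),\qquad\|X\|=O(1).$$
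The inverses of the right and split forms are obtained from $X$ by conjugating with $A$ and with $L^{-1}A$. These matrices have condition number $O(1)$, so the same conclusion holds for $X=B^{-1}$ in all three cases.

Take $r=(X/z)^mv$. Then $(zB)^jr=(X/z)^{m-j}v$, and a telescoping sum bounds its distance from $v$ by $\exp(O(m/\delta)-\frac14ne^{-\pi/\delta})$. This gives (13) when $c$ is large. $\square$

**Theorem 2.2.** *There is an absolute constant $c$ such that, for $m\ge1$, $0<\delta\le1/2$, and left, right or split preconditioning,*
$$e^{\pi/\delta-9}<N_g(m,\delta)\le c\,m^2\delta^{-1}e^{\pi/\delta}.$$

*Proof.* Suppose that $\|A-I\|\le\delta$ and $\log n\le\pi/\delta-9$. Proposition 2.1 gives $\|E\|,\|F\|<1-\delta$. Also $\|A^{-1}\|,\|D^{-1}\|\le(1-\delta)^{-1}$. For the three forms, $B^{-1}-I$ equals
$$A^{-1}ED^{-1}F,\qquad ED^{-1}FA^{-1},\qquad D^{-1/2}EA^{-1}FD^{-1/2},$$
respectively. Each has norm less than one. So $B^{-1}$, and therefore $B$, has a positive definite symmetric part. This proves the lower bound.

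For the upper bound, take the matrix of Proposition 2.7. Let $h(\lambda)=\sum_{j=1}^mh_j(\rho\lambda)^j$ with real $h_j$ and $\sum h_j^2=1$. On $|z|=\rho$, the function $\chi=\operatorname{Re}h(1/z)$ has mean $0$, mean square $1/2$ and maximum at most $\sqrt m$. Averaging $(\sqrt m-\chi)(\chi-\min\chi)\ge0$ gives $\min\chi\le-1/(2\sqrt m)$.

At a minimizing $z$, (13) gives $|r^*(zB)^jr-1|\le3/(100m)$ for each $j$. Hence
$$\operatorname{Re}\,r^*h(B)r\le-\frac1{2\sqrt m}+\frac3{100\sqrt m}<0.$$
The real or the imaginary part of $r$ therefore verifies $(\mathrm P_m)$ for $h$. Proposition 2.5 completes the proof. $\square$

A stagnating vector does not by itself show that a nonmonotone method fails on an open set. The next result supplies a trap for every steplength rule satisfying (4).

**Proposition 2.8.** *Suppose that a real unit vector $\bar r$ satisfies*
$$\bar r^TB\bar r=0,\qquad-\|B\bar r\|^2<\bar r^TB^2\bar r<0. \tag{14}$$
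*For all sufficiently small $\epsilon>0$, every sequence $r_{k+1}=r_k-t_kBr_k$ with real $t_k$, $\|r_0-\bar r\|\le\epsilon$ and $\sup_k\|r_k\|^2\le1+\epsilon$ satisfies $\sup_k\|r_k-\bar r\|=O(\sqrt\epsilon)$. The implied constant depends only on $B$ and $\bar r$.*

*Proof.* At $\tau=0$, the function $\tau\mapsto\|e^{-\tau B}\bar r\|^2$ has derivative zero and second derivative $2(\|B\bar r\|^2+\bar r^TB^2\bar r)>0$. For $r$ near $\bar r$, the implicit function theorem gives a unique nearby minimizer $\tau(r)$ of $\|e^{-\tau B}r\|^2$, depending smoothly on $r$. Put $\psi(r)=e^{-\tau(r)B}r$ and $W(r)=\|\psi(r)\|^2$. Then $\psi(\bar r)=\bar r$ and $\nabla W(\bar r)=2\bar r$. Near $\bar r$, for some $c>0$,
$$\|r\|^2-W(r)\ge c\|r-\psi(r)\|^2. \tag{15}$$

The map $\psi$ is locally constant along the curves $e^{tB}r$, and $e^{tB}(I-tB)=I-\frac12t^2B^2+O(t^3)$. Since $\bar r^TB^2\bar r<0$, after decreasing $c$ we have, for $r$ near $\bar r$ and small $t$,
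$$W(r-tBr)-W(r)\ge ct^2,\qquad\|\psi(r-tBr)-\psi(r)\|=O(t^2). \tag{16}$$

The constraint $\|r\|^2-2t\,r^TBr+t^2\|Br\|^2\le1+\epsilon$ forces $t\to0$ as $r\to\bar r$ and $\epsilon\to0$. So there is a ball $\mathcal B$ about $\bar r$ such that, for small $\epsilon$, (16) applies to every admissible step from $\mathcal B$ and (15) applies at its endpoint. If $r_0,\dots,r_{k-1}\in\mathcal B$, adding these inequalities gives
$$c\sum_{j<k}t_j^2+c\|r_k-\psi(r_k)\|^2\le\|r_k\|^2-W(r_0)=O(\epsilon).$$
Consequently
$$\|r_k-\bar r\|\le\|r_k-\psi(r_k)\|+O\Big(\sum_{j<k}t_j^2\Big)+\|\psi(r_0)-\bar r\|=O(\sqrt\epsilon),$$
uniformly in $k$. For small $\epsilon$ this puts $r_k$ in $\mathcal B$, and the result follows by induction. $\square$

**Theorem 2.3.** *Consider either of the following classes of matrices of order $n$:*

*(S) symmetric positive definite matrices with condition number at most $\kappa$, where $1<\kappa\le\kappa_0$, with left or right preconditioning;*

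*(G) real matrices with $\|A-I\|\le\delta$, where $0<\delta\le1/2$, with left, right or split preconditioning.*

*Write $\Lambda_1=\Lambda(1,\kappa)$. Then the following statements hold, with $c$ depending only on $\kappa_0$ in (S) and absolute in (G).*

*(a) If $\log n\le\Lambda_1-9$ in (S), or $\log n\le\pi/\delta-9$ in (G), then preconditioned RA1 and RA2 converge for every matrix in the class and every initial residual.*

*(b) If $\log n\ge\Lambda_1+c\log(2+\Lambda_1)$ in (S), or $n\ge c\delta^{-1}e^{\pi/\delta}$ in (G), then there are a matrix in the class, a nonempty open cone $\Omega$ and an $\epsilon>0$ such that every sequence satisfying (4), with $r_0\in\Omega$ and $\eta\le\epsilon\|r_0\|^2$, has*
$$\|r_k\|\ge0.99\,\|r_0\|\quad\text{for all }k.$$
*In particular, for any choice of their parameters, RA1 and RA2 fail on an open set of right-hand sides.*

*Proof.* (a). In (S), Theorem 2.1 shows that $r^TBr\ne0$ for $r\ne0$. This quadratic form is positive at an eigenvector, so it is positive definite. In (G), positive definiteness was shown in the proof of Theorem 2.2. The convergence theorem of [7] now applies.

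Proof of (b). It suffices to find a nonzero vector satisfying the homogeneous conditions (14). They persist when $A$ is padded with an identity block and the vector with zeros. Proposition 2.8, applied to $r_k/\|r_0\|$, then gives the claim.

In (S), take the matrix of Proposition 2.6 with $m=1$, and choose $r$ with $r^TBr<0$. Let $r(t)=e^{-t(B-I)}r$ and $g(t)=r(t)^TBr(t)$. As $t\to\pm\infty$, the direction of $r(t)$ tends to an eigenvector of $B$, so $g(t)>0$ for large $|t|$. The maximal open interval about $0$ on which $g<0$ is therefore bounded, and $g'$ takes both signs on it.

On this interval put $\bar r=(r(t),\sqrt{-g(t)})$. The preconditioned matrix of $A\oplus1$ is $\bar B=B\oplus1$, and
$$\bar r^T\bar B\bar r=0,\qquad\|\bar B\bar r\|^2+\bar r^T\bar B^2\bar r=-g'(t).$$
By continuity, $-g'(t)/\|\bar B\bar r\|^2$ takes a value in $(0,1)$. At such a point (14) holds for $\bar B$.

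In (G), use Proposition 2.7 with $m=2$ and $z=\rho e^{-i\phi}$, for $\phi=\pi/3$ and $\phi=2\pi/3$. By (13), the two resulting triples
$$\big(\rho\operatorname{Re}r^*Br,\ \ \rho^2\operatorname{Re}r^*B^2r,\ \ \rho^2\|Br\|^2\big)$$
differ from $(\frac12,-\frac12,1)$ and $(-\frac12,-\frac12,1)$ by less than $0.02$ in each entry. Some convex combination of them has first entry zero. Multiply the two vectors by the square roots of the weights, and stack their real and imaginary parts. The result satisfies (14) for the direct sum of four copies of $B$. $\square$

**Remark 2.3.** Suppose that $A_{jk}=0$ for $|j-k|\ge q$. The proof of Proposition 2.1 then works with $q$ in place of $n$. So all the convergence guarantees above hold for banded matrices of any order, with $n$ replaced by $q$.

## 3 Numerical examples

Our first example checks Proposition 2.3 for $m=1$ and $\kappa=3$. Here $s=1$, $\mu=2$, $K=25$ and $\gamma=1/4$. One finds $t_0^2=5/7$ and the values in Table 1.

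Table 1: The data of Proposition 2.3 for $m=1$, $\kappa=3$

| $j$ | $\lambda_j$ | $f_j$ | $\nu_j$ | $x_j^2$ | $y_j^2$ | $w_j^2$ |
|---|---|---|---|---|---|---|
| 0 | $5/3$ | $2/3$ | $15/14$ | $45/28$ | $5/7$ | $5/28$ |
| 1 | $25$ | $-1/2$ | $-1/14$ | $1/7$ | $1/28$ | $9/28$ |

They give $w^Ty=1/4$, $w^Tw=1/2$, $w^T(C-I)^{-1}w=9/32$ and $x^TCx=25/4$, in agreement with the general formulas.

Our second example shows that, for a moderate condition number, failure already occurs at order two. For $0<a<1$,
$$A=\begin{pmatrix}1&a\\a&1\end{pmatrix}\qquad\text{gives}\qquad B=M^{-1}A=\begin{pmatrix}1&a^3\\0&1-a^2\end{pmatrix}.$$
If $a^6>4(1-a^2)$, let $\xi$ be the root of smaller modulus of $\xi^2+a^3\xi+1-a^2=0$, and let $\bar r=(\xi,1)^T$. Then
$$\bar r^TB\bar r=0,\qquad \bar r^TB^2\bar r=-(1-a^2)\|\bar r\|^2,\qquad\|B\bar r\|^2=\frac{(1-a^2)^2}{\xi^2}\|\bar r\|^2.$$
Since $\xi^2<1-a^2$, condition (14) holds. The choice $a=0.95$ works, and it gives condition number $39$.

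Finally, the explicit lower bounds give convergence guarantees for very large systems, as Table 2 shows.

Table 2: Orders up to which convergence with the preconditioner (2) is guaranteed

| Matrices | Methods | Order |
|---|---|---|
| Symmetric positive definite, $\kappa\le2$ | RA1, RA2, GMRES($m$) for all $m$ | $10^{15}$ |
| Symmetric positive definite, $\kappa\le10$ | GMRES(20) | $10^{16}$ |
| Real, within distance $0.1$ of $I$ | RA1, RA2, GMRES($m$) for all $m$ | $5\cdot10^{9}$ |

## 4 Conclusions

The convergence theorem of [7] does not extend, uniformly in the dimension, to left or right SSOR preconditioning on any neighborhood of the identity. This remains true for symmetric matrices, and it cannot be repaired by another steplength rule satisfying (4) or by GMRES with a fixed restart length. Without preconditioning, RA1, RA2 and GMRES($m$) converge on all of our examples.

For symmetric matrices of bounded condition number, we have determined the first order $N$ of failure up to a power of $\log N$, and it is exponential in the restart length. For nonsymmetric matrices near the identity, it is at most quadratic in the restart length.

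These are worst-case statements for $\omega=1$ and the Euclidean inner product. By Remark 2.3, examples close to the identity must have very large bandwidth. We have not determined the exact dependence of $N_g$ on $m$, nor the sharp constants for other relaxation parameters.
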